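# Adding one quadratic equality to a convex program can make the SQCQP method fail for all step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratically constrained quadratic programming (SQCQP) method with exact Hessians is studied for problems with a strongly convex quadratic objective, finitely many smooth convex inequalities and one quadratic equality. We construct such a problem with a unique KKT point and with constraint gradients that are independent everywhere. Each of its subproblems has a unique global solution, at which the Hessian of the Lagrangian is uniformly positive definite. Nevertheless, from any starting point outside a cylinder around the solution, no sequence of nonnegative step sizes along these directions enters the cylinder. Hence the extension of the global convergence theorem of Tang and Jian to equality constraints is false as stated, and no merit function can repair it. The example comes from a general theorem: a block of the search direction can be made to follow, with any accuracy, any smooth direction field that points to the origin near the origin and is constant along rays near infinity. A variant shows failure, for starting points in a subspace, when each subproblem encountered has only one local solution.

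**MSC:** 90C30; 90C55

**Keywords:** SQCQP; Equality constraints; Line search; Global convergence; Counterexample

## 1. Introduction

We consider the nonlinear programming problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_j(x)=0,\ j\in E,\qquad g_j(x)\le 0,\ j\in I, \tag{1.1}
$$

where $E$ and $I$ are finite and all functions are twice continuously differentiable. At a point $x$, the SQCQP method with exact Hessians computes a direction from the subproblem

$$
\begin{aligned}
\min_{d}\quad &\nabla f(x)^Td+\tfrac12 d^T\nabla^2 f(x)d\\
\text{s.t.}\quad & g_j(x)+\nabla g_j(x)^Td+\tfrac12 d^T\nabla^2 g_j(x)d=0,\quad j\in E,\\
& g_j(x)+\nabla g_j(x)^Td+\tfrac12 d^T\nabla^2 g_j(x)d\le0,\quad j\in I.
\end{aligned} \tag{1.2}
$$

It then sets $x^{k+1}=x^k+\lambda_kd^k$ for a step size $\lambda_k$. We write

$$
L(x,u)=f(x)+\sum_j u_jg_j(x),\qquad Q(x,u)=\nabla^2_{xx}L(x,u).
$$

For inequality constraints and convex subproblems, global convergence is well understood. Fukushima, Luo and Tseng [5] and Solodov [11] obtained it with exact penalty functions, and Jian [7] with feasible iterates. Local convergence was analyzed by Anitescu [1] and by Fernández and Solodov [4].

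Tang and Jian [12] used an augmented Lagrangian line search, and one of their aims was to admit equality constraints. They state in [12, Section 5.1], without a detailed proof, that their algorithm remains globally convergent for (1.1) if, in addition to their boundedness assumptions, the subproblem multipliers $u^k$ satisfy a curvature condition. With exact Hessians it reads

$$
(d^k)^TQ(x^k,u^k)d^k\ge\gamma\|d^k\|^2\quad\text{for some }\gamma>0. \tag{1.3}
$$

A recent SQCQP method of Tiwari and Ansary [14] takes another route: it switches to an SQP direction when this is needed for descent. It is therefore natural to ask whether the direction really has to be changed, or whether a good enough line search would do.

Several failures of other line search methods are known. Thompson [13] and Mascarenhas [9] gave examples for Newton-type methods with exact line searches. Wächter and Biegler [15] showed that a whole class of interior point methods stalls on a well-posed problem, because the step is cut short by the bounds. Chidume and Mutangadura [3] used a rotation to make a fixed point iteration fail for all averaging parameters. There the map can be chosen freely. Here it has to be the solution map of (1.2), whose coefficients at different points are derivatives of the same functions.

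In this paper we show that the direction has to be changed. Our problems have the objective $\frac12\|x\|^2$, a large finite number of convex inequalities, and one quadratic equality. The results are as follows.

1. Under the strong regularity conditions of Definition 1, a block of the global solution of (1.2) can approximate any smooth direction field with a prescribed behavior near the origin and near infinity (Theorem 3.1).
2. On one such problem, the iterates stay away from the only KKT point for all nonnegative step sizes and all starting points outside a cylinder (Theorem 4.1). This disproves the statement of [12, Section 5.1] (Corollary 4.1).
3. After four variables are added, the failure persists for starting points in a subspace, and each subproblem encountered has only one local solution (Theorem 5.1).

Section 2 introduces the test problems. Section 3 contains the construction, and Section 4 applies it. Section 5 treats local solutions and records a strengthening of (1.3) that does give convergence.

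## 2. The test problems

We first list the properties that our examples will have. The identity matrix is denoted by $\mathrm{Id}$, and $t_+=\max\{t,0\}$.

**Definition 1.** Problem (1.1) is called *regular* if the following conditions hold.

- **(A1)** $f(x)=\frac12\|x\|^2$ and $E=\{0\}$. The function $g_0$ is a convex quadratic. The functions $g_j$, $j\in I$, are convex and $C^\infty$, with bounded Hessians.
- **(A2)** The gradients of all constraints are linearly independent at every $x\in\mathbb R^n$.
- **(A3)** There is exactly one KKT pair $(x^*,u^*)$. The point $x^*$ is the global solution, strict complementarity holds, and $Q(x^*,u^*)\succeq\frac12\mathrm{Id}$.
- **(A4)** At every $x\in\mathbb R^n$, subproblem (1.2) has a unique global solution $d(x)$, with a unique multiplier $u(x)$. Both are continuous in $x$, and $Q(x,u(x))\succeq\frac12\mathrm{Id}$.

Let $\varphi_j\in C^\infty(\mathbb R^p)$, $j\in I=\{1,\dots,m\}$, have bounded Hessians. Choose $K>0$ such that $\nabla^2\varphi_j+2K\,\mathrm{Id}\succeq0$ everywhere. With $x=(y,z,w)\in\mathbb R^p\times\mathbb R^m\times\mathbb R$, consider

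$$
\begin{aligned}
\min\quad&\tfrac12\|x\|^2\\
\text{s.t.}\quad& g_0(x)=\|y\|^2-w=0,\\
& g_j(x)=\varphi_j(y)+K(\|y\|^2-w)-z_j\le0,\quad j\in I .
\end{aligned}\tag{2.1}
$$

Put $F_0(y)=\frac12\|y\|^2+\frac12\|y\|^4$, and define

$$
\begin{aligned}
t_j(y,s)&=\varphi_j(y)+\nabla\varphi_j(y)^Ts+\tfrac12s^T\nabla^2\varphi_j(y)s,\\
M_y(s)&=F_0(y+s)+\tfrac12\sum_{j\in I} t_j(y,s)_+^2,\\
B_y(s)&=(1+2\|y+s\|^2)\,\mathrm{Id}+\sum_{j\in I} t_j(y,s)_+\nabla^2\varphi_j(y),\\
F(y)&=M_y(0)=F_0(y)+\tfrac12\sum_{j\in I}\varphi_j(y)_+^2 .
\end{aligned}
$$

The functions $M_y$ and $F$ are $C^1$ and coercive, and $\nabla F(y)=\nabla M_y(0)$.

**Lemma 2.1.** *Problem (2.1) satisfies (A1) and (A2), and the following statements hold.*

*(i) Let $s$ denote the $y$-block of $d$. The KKT pairs, local solutions and global solutions of (1.2) at $x=(y,z,w)$ correspond one to one to the critical points, local minimizers and global minimizers $s$ of $M_y$, respectively. For each of them,*

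$$
x+d=\big(y+s,\ (t_j(y,s)_+)_{j\in I},\ \|y+s\|^2\big),\qquad Q(x,u)=\operatorname{diag}(B_y(s),\mathrm{Id}).\tag{2.2}
$$

*(ii) For all $y,s,s'$,*

$$
M_y(s')\ge M_y(s)+\nabla M_y(s)^T(s'-s)+\tfrac12(s'-s)^TB_y(s)(s'-s).\tag{2.3}
$$

*(iii) Condition (A3) holds if $0$ is the only critical point of $F$, $\varphi_j(0)\ne0$ for all $j$, and $B_0(0)\succeq\frac12\mathrm{Id}$. In this case $y^*=0$.*

*(iv) Condition (A4) holds if every $M_y$ has a critical point $s$ with $B_y(s)\succeq\frac12\mathrm{Id}$.*

**Proof.** Condition (A1) follows from the choice of $K$. The Jacobian of the constraints with respect to $(z,w)$ is triangular with diagonal entries $-1$, which gives (A2).

(i) Write $x+d=(y+s,\bar z,\bar w)$. Since $f$ and $g_0$ are quadratic, (1.2) is the minimization of $\frac12\|x+d\|^2$ subject to $\bar w=\|y+s\|^2$ and $\bar z_j\ge t_j(y,s)$. For fixed $s$ this is a strictly convex problem in $\bar z$. Its solution $\bar z_j=t_j(y,s)_+$ is continuous in $s$, and its value is $M_y(s)$. This proves the assertions on local and global solutions.

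The stationarity conditions of (1.2) are

$$
u_j=\bar z_j\ \ (j\in I),\qquad u_0+K\sum_{j\in I}u_j=\bar w,\qquad (1+2\bar w)(y+s)+\sum_{j\in I}u_j\nabla_st_j(y,s)=0 .
$$

Given the first equation, feasibility, nonnegativity and complementarity for constraint $j\in I$ are equivalent to $u_j=t_j(y,s)_+$. The second equation determines $u_0$, and the third becomes $\nabla M_y(s)=0$. Substituting the multipliers into $Q$ gives (2.2).

(ii) Apply the inequalities

$$
\tfrac12a'^2\ge\tfrac12a^2+a(a'-a),\qquad \tfrac12(a')_+^2\ge\tfrac12a_+^2+a_+(a'-a)
$$

to the values of $\|y+\cdot\|^2$ and of $t_j(y,\cdot)$, respectively, at $s$ and $s'$. The resulting lower bound for $M_y(s')$ is quadratic in $s'$. At $s$ it has value $M_y(s)$, gradient $\nabla M_y(s)$ and Hessian $B_y(s)$.

(iii) A point $x$ is a KKT point of (2.1) exactly when $d=0$ is a KKT point of (1.2). By (i), this means $\nabla F(y)=0$, $z_j=u_j=\varphi_j(y)_+$ and $w=\|y\|^2$. Hence the KKT pair is unique, and (2.2) gives the bound on $Q$. A global solution exists and is a KKT point by (A2). If $\varphi_j(0)>0$, then $u_j^*>0$. If $\varphi_j(0)<0$, then constraint $j$ is inactive.

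(iv) By (2.3), such a critical point is the unique global minimizer $s(y)$. It satisfies $\|y+s(y)\|^2\le2F(y)$, so it is locally bounded in $y$. Uniqueness and the joint continuity of $M_y(s)$ then show that $s(y)$ is continuous. The rest follows from (i). □

A small example shows how equality constraints affect descent.

**Example 1.** Consider $\min\frac12(x-2)^2$ subject to $g(x)=x^2-1=0$, at $x=-0.9$. The subproblem gives $d=1.9$, $u=\frac12$ and $Q=2$. The derivative of $f+ug+\frac r2g^2$ along $d$ equals $-7.22+0.6498\,r$, which is positive for $r\ge12$. The descent proof of [12, Theorem 2.1] uses the inequality $v_j+r_jg_j(x)\ge0$, where $v_j$ is the multiplier estimate and $r_j$ the penalty parameter. That inequality is not available for equalities.

In Example 1 the unit step solves the problem. Thus loss of descent alone does not exclude a successful step size rule. To exclude all rules we need to control the direction on a whole region.

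## 3. Prescribing the search direction

Let $p\ge2$, and write $\rho=\|y\|$ and $\hat y=y/\rho$.

**Definition 2.** A $C^\infty$ map $V:\mathbb R^p\setminus\{0\}\to\mathbb R^p$ with $\|V\|\equiv1$ is called *admissible* if $V(y)=-\hat y$ for $0<\rho\le2$, and $V(y)$ depends only on $\hat y$ for all sufficiently large $\rho$.

Fix an admissible $V$ and $\delta\in(0,1)$. We use two families of oscillating functions $\varphi_j$, which depend on a large integer $N$. The first family shortens the step, and the second turns it towards $V$. All other objects are fixed before $N$. Constants in $O(\cdot)$ may depend on those objects, but not on $N$ or $y$. The use of fast spirals, and of a decomposition with squared amplitudes, is borrowed from Nash's construction of isometric embeddings [10].

### 3.1. Damping functions

The identity

$$
3\|s\|^4=2^{-p}\sum_{\sigma\in\{\pm1\}^p}(\sigma^Ts)^4+2\sum_{i=1}^ps_i^4
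$$

provides vectors $\sigma_1,\dots,\sigma_q$ with $\sum_h(\sigma_h^Ts)^4=\|s\|^4$ for all $s$. The *damping functions* are

$$
\sqrt2\,N^{-5/2}\cos\Big(N^2\sigma_h^Ty+\frac\pi4+\frac{l\pi}2\Big),\qquad h=1,\dots,q,\quad l=0,1,2,3.\tag{3.1}
$$

**Lemma 3.1.** *For all $y$ and $s$, the sums over the damping functions satisfy*

$$
\tfrac12\sum_j (t_j)_+^2=qN^{-5}+\tfrac14N^3\|s\|^4,\qquad
\sum_j (t_j)_+\nabla^2\varphi_j\succeq\Big(\tfrac13N^3\|s\|^2-\frac CN\Big)\mathrm{Id},
$$

*where $C=2\sum_h\|\sigma_h\|^2$.*

**Proof.** For complex numbers $a,a'$ we have

$$
\sum_{l=0}^3\big(\operatorname{Re}(\mathrm i^la)\big)_+\operatorname{Re}(\mathrm i^la')=\operatorname{Re}(a\overline{a'}).\tag{3.2}
$$

Fix $h$, and put $\theta=N^2\sigma_h^Ty+\pi/4$ and $\tau=N^2\sigma_h^Ts$. The quadratic model of (3.1) is

$$
\sqrt2N^{-5/2}\operatorname{Re}\big(\mathrm i^le^{\mathrm i\theta}(1+\mathrm i\tau-\tfrac12\tau^2)\big).
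$$

By (3.2), the four values of $l$ contribute $N^{-5}(1+\frac14\tau^4)$ to the first sum and

$$
\big(N^3(\sigma_h^Ts)^2-2/N\big)\sigma_h\sigma_h^T
$$

to the second. Differentiating $\sum_h(\sigma_h^Ts)^4=\|s\|^4$ twice gives

$$
\sum_h(\sigma_h^Ts)^2\sigma_h\sigma_h^T=\tfrac13\big(\|s\|^2\mathrm{Id}+2ss^T\big).
$$

Summation over $h$ completes the proof. □

### 3.2. Steering functions

For $P\in C_c^\infty(\mathbb R)$ and $\kappa\in\mathbb R$, put $P_\kappa=P+\kappa P'+\frac12\kappa^2P''$ and

$$
\mu(\kappa)=\int_{\mathbb R}(P_\kappa)_+\,(P'+\kappa P''),\qquad \nu(\kappa)=\int_{\mathbb R}(P_\kappa)_+\,P''.
$$

Both functions are continuous, and $\mu(0)=\int P_+P'=0$. The last identity will make the steering functions almost invisible in the KKT conditions of (2.1). The next lemma is the key step. It shows that their quadratic models can still pull the step forward while adding positive curvature.

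**Lemma 3.2.** *There is $P\in C_c^\infty(\mathbb R)$ with $\mu(1)=-1$ and $\nu(1)>0$.*

**Proof.** Let $\beta\not\equiv0$ be smooth, even and nonnegative, with support in $[-\pi/16,\pi/16]$. For $\tau_0=13\pi/8$ and $A>0$, define

$$
H(\tau)=\beta(\tau-\tau_0)-\beta(\tau-\tau_0-2\pi)-A\beta(\tau)-A\beta(\tau-3\pi),
$$

$$
\psi(\tau)=\int_{-\infty}^\tau\sin(\tau-\tau')H(\tau')\,d\tau',\qquad P(\tau)=e^{-\tau}\psi(\tau).
$$

Since $\int H(\tau)e^{\mathrm i\tau}d\tau=0$, the function $\psi$ has compact support. Differentiation gives

$$
P_1=\tfrac12e^{-\tau}(\psi''+\psi)=\tfrac12e^{-\tau}H .
$$

The four terms of $H$ have disjoint supports. Therefore $(P_1)_+=\frac12e^{-\tau}\beta(\tau-\tau_0)$. This function is independent of $A$, and its support lies in $(3\pi/2,7\pi/4)$.

On that interval, $P$ is the sum of $-A\bar\beta e^{-\tau}\sin\tau$ and a function independent of $A$, where $\bar\beta=\int\beta(\tau)\cos\tau\,d\tau>0$. The coefficients of $A$ in $P'+P''$ and in $P''$ are, respectively,

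$$
\bar\beta e^{-\tau}(\sin\tau+\cos\tau)<0\qquad\text{and}\qquad 2\bar\beta e^{-\tau}\cos\tau>0 .
$$

Hence $\mu(1)<0<\nu(1)$ for large $A$. Multiplying $P$ by a suitable positive constant gives $\mu(1)=-1$. □

We fix this $P$. To obtain estimates that are uniform on the set $\rho\ge1$, we embed this set in the compact manifold with boundary $X=S^{p-1}\times[0,1]$ by $y\mapsto(\hat y,1/\rho)$. If a function is smooth on $X$, its derivatives of order $k$ with respect to $y$ are $O(\rho^{-k})$. Both $V$ and

$$
b=\rho^{-3}\nabla F_0(y)=(2+\rho^{-2})\hat y
$$

are smooth on $X$.

Let $\chi(\rho)\in[0,1]$ be smooth, with $\chi=0$ for $\rho\le3/2$ and $\chi=1$ for $\rho\ge2$. Put $\Lambda=12/\delta$, and define $D$ on $X$ by

$$
\|D\|^2D=\Lambda\chi^2V-b.\tag{3.3}
$$

For $\rho\le2$ the right-hand side is a positive multiple of $V$. For $\rho\ge2$ it is within distance $3$ of $\Lambda V$. Thus $D$ is smooth and nowhere zero on $X$, and

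$$
\Big\|\frac D{\|D\|}-V\Big\|\le\frac6\Lambda=\frac\delta2,\qquad V^TD>0.\tag{3.4}
$$

By a *phase* we mean a function $S(y)=\xi_0\log\rho+\xi^T\hat y$ with $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^p$. The vector

$$
\eta=\rho\nabla S=\xi_0\hat y+(\mathrm{Id}-\hat y\hat y^T)\xi
$$

is smooth on $X$. It can be given any prescribed value at any one point of $X$.

**Lemma 3.3.** *There are finitely many phases $S_i$, with $\eta_i=\rho\nabla S_i$, and smooth functions $a_i\ge0$ on $X$ that vanish for $\rho\le3/2$, such that*

$$
\sum_ia_i^2\eta_i=\Lambda\chi^2V.\tag{3.5}
$$

*Moreover, on the support of $a_i$ in $X$, the function $\ell_i=\eta_i^TD$ satisfies $\ell_i>0$ and $\ell_i\cdot\operatorname{supp}P\subset(-\frac12,\frac12)$.*

**Proof.** Fix a point of $X$. At this point, take the $p$ vertices of a small simplex centered at $V$ in the hyperplane $V+V^\perp$. They form a basis, and $V$ is a combination of them with positive coefficients. By (3.4), each has a positive inner product with $D$.

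Choose $p$ phases whose vectors $\eta_i$ equal these vertices at the given point. In a neighborhood of the point we then have $\eta_i^TD>0$ and $V=\sum_ic_i\eta_i$ with smooth positive $c_i$.

Cover $X$ by finitely many such neighborhoods. Take smooth functions $\omega\ge0$, one compactly supported in each, whose squares sum to one. The amplitudes $\sqrt\Lambda\,\chi\omega\sqrt{c_i}$, collected over all the neighborhoods, satisfy (3.5), and $\ell_i>0$ on their supports.

Finally, replace $S_i$ by $\epsilon S_i$ and $a_i$ by $a_i/\sqrt\epsilon$. This preserves (3.5), and gives the last inclusion for small $\epsilon>0$. □

For $\ell>0$ let

$$
\Theta(\ell,\tau)=\sum_{k\in\mathbb Z}P\big((\tau-k)/\ell\big).
$$

This function is smooth, and is $1$-periodic in $\tau$. The *steering functions* are

$$
\varphi_{il}(y)=\frac{\rho^2}{N}\,a_i(y)\,\Theta\Big(\ell_i(y),\,NS_i(y)+\frac lN\Big)-\frac1{N^2},\qquad l=1,\dots,N.\tag{3.6}
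$$

Here and below, a term containing $a_i$ is read as zero outside the support of $a_i$ and for $\rho<1$. Thus $\varphi_{il}\in C^\infty(\mathbb R^p)$, and $\varphi_{il}=-N^{-2}$ for $\rho\le3/2$.

On the support of $a_i$, the function $\ell_i$ ranges over a compact subset of $(0,\infty)$. Each differentiation of (3.6) gains a factor $\rho^{-1}$, and it produces a factor $N$ only when it passes through the second argument of $\Theta$. For $\rho\ge1$ we therefore have

$$
\begin{aligned}
\varphi_{il}&=N^{-1}\rho^2\big(a_i\Theta+O(N^{-1})\big),\\
\nabla\varphi_{il}&=\rho\big(a_i\Theta_\tau\,\eta_i+O(N^{-1})\big),\\
\nabla^2\varphi_{il}&=N\big(a_i\Theta_{\tau\tau}\,\eta_i\eta_i^T+O(N^{-1})\big),\\
\nabla^k\varphi_{il}&=O(N^{k-1}\rho^{2-k}),\qquad k=2,3,4,
\end{aligned}\tag{3.7}
$$

where $\Theta$ and its derivatives have the same arguments as in (3.6).

From now on, $\{\varphi_j\}$ consists of all the functions (3.1) and (3.6). For each $N$ their Hessians are bounded, so they define a problem (2.1).

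**Lemma 3.4.** *Let $\rho\ge1$ and $\|v\|\le1+\max_X\|D\|$. Put $\kappa_i=\eta_i^Tv/\ell_i$ on the support of $a_i$. Then, uniformly in $y$ and $v$,*

$$
\rho^{-3}\nabla M_y(\rho v/N)=b+\|v\|^2v+\sum_ia_i^2\mu(\kappa_i)\eta_i+O(N^{-1}),\tag{3.8}
$$

$$
\frac{B_y(\rho v/N)}{N\rho^2}\succeq\Big(\tfrac13\|v\|^2-O(N^{-1})\Big)\mathrm{Id}+\sum_i\frac{a_i^2}{\ell_i}\,\nu(\kappa_i)\,\eta_i\eta_i^T.\tag{3.9}
$$

**Proof.** Let $s=\rho v/N$. We have $\nabla F_0(y+s)=\rho^3(b+O(N^{-1}))$. By Lemma 3.1, the damping functions supply the term $\|v\|^2v$ in (3.8) and the first term in (3.9). The first summand of $B_y(s)$ is positive definite and may be dropped.

Now fix $i$, and put

$$
T=\Theta+\Theta_\tau\,\eta_i^Tv+\tfrac12\Theta_{\tau\tau}(\eta_i^Tv)^2 .
$$

Since $a_i\ge0$ and $t\mapsto t_+$ is Lipschitz, (3.7) gives

$$
(t_{il})_+=N^{-1}\rho^2\big(a_iT_++O(N^{-1})\big),\qquad
\nabla_st_{il}=\rho\big(a_i(\Theta_\tau+\Theta_{\tau\tau}\eta_i^Tv)\eta_i+O(N^{-1})\big).
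$$

Consequently,

$$
\begin{aligned}
\rho^{-3}\sum_l(t_{il})_+\nabla_st_{il}&=a_i^2\Big[\frac1N\sum_lT_+(\Theta_\tau+\Theta_{\tau\tau}\eta_i^Tv)\Big]\eta_i+O(N^{-1}),\\
\frac1{N\rho^2}\sum_l(t_{il})_+\nabla^2\varphi_{il}&=a_i^2\Big[\frac1N\sum_lT_+\Theta_{\tau\tau}\Big]\eta_i\eta_i^T+O(N^{-1}).
\end{aligned}
$$

Each bracket is a Riemann sum, with mesh $1/N$, of a $1$-periodic function of $\tau$ with a uniformly bounded Lipschitz constant. It differs from the integral over $[-\frac12,\frac12]$ by $O(N^{-1})$.

On this interval, Lemma 3.3 gives $\Theta=P(\tau/\ell_i)$, and hence $T=P_{\kappa_i}(\tau/\ell_i)$. A change of variable shows that the two integrals are $\mu(\kappa_i)$ and $\nu(\kappa_i)/\ell_i$. Summation over $i$ proves the lemma. □

### 3.3. The realization theorem

We can now prove the main result.

**Theorem 3.1.** *Let $p\ge2$, let $V$ be admissible, and let $\delta\in(0,1)$. For all sufficiently large $N$, problem (2.1) with the functions (3.1) and (3.6) is regular, and its solution has $y^*=0$. The $y$-block $s(y)$ of the direction $d(x)$ depends only on $y$, is nonzero for $y\ne0$, and satisfies*

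$$
\Big\|\frac{s(y)}{\|s(y)\|}-V(y)\Big\|\le\delta\quad(y\ne0),\qquad\|s(y)\|\le\delta\|y\|\quad(\|y\|\ge1).\tag{3.10}
$$

**Proof.** First let $\rho\le1$. The steering functions are negative constants near $y$. By Lemma 3.1,

$$
M_y(s)=F_0(y+s)+\tfrac14N^3\|s\|^4+qN^{-5},\qquad B_y(s)\succeq(1-C/N)\,\mathrm{Id}\succeq\tfrac12\mathrm{Id}
$$

for all $s$, provided that $N\ge2C$. In particular $\nabla F(y)=(1+2\rho^2)y$, which vanishes only at $0$. The minimizer of $M_y$ satisfies

$$
(1+2\|y+s\|^2)(y+s)+N^3\|s\|^2s=0.
$$

It is therefore a negative multiple of $y$, and (3.10) holds for $0<\rho<1$.

Now let $\rho\ge1$. Taking $v=0$ in (3.8) and using $\mu(0)=0$, we obtain

$$
y^T\nabla F(y)=\rho^4\big(2+\rho^{-2}+O(N^{-1})\big)>0\tag{3.11}
$$

for large $N$. Thus $0$ is the only critical point of $F$. None of the functions (3.1) and (3.6) vanishes at $0$, so (A3) follows from Lemma 2.1(iii).

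For $v=D$, every $\kappa_i$ equals $1$. Recall that $\nu(1)>0$, that $\ell_i$ is bounded away from zero on the support of $a_i$, and that $\min_X\|D\|>0$. Hence there are constants $r_0\in(0,1)$ and $c>0$, independent of $y$ and $N$, such that $\|v-D\|\le r_0$ implies $\nu(\kappa_i)\ge0$ and $\frac13\|v\|^2\ge2c$. For large $N$, (3.9) yields

$$
B_y(\rho v/N)\succeq cN\rho^2\,\mathrm{Id}\qquad\text{whenever }\|v-D\|\le r_0.\tag{3.12}
$$

Put $\bar s=\rho D/N$. From (3.8), $\mu(1)=-1$, (3.5) and (3.3), we have

$$
\rho^{-3}\nabla M_y(\bar s)=b+\|D\|^2D-\Lambda\chi^2V+O(N^{-1})=O(N^{-1}).
$$

Let $s$ be any global minimizer of $M_y$. Inequality (2.3), applied at $\bar s$, and (3.12) show that

$$
0\ge M_y(s)-M_y(\bar s)\ge-\|\nabla M_y(\bar s)\|\,\|s-\bar s\|+\tfrac12cN\rho^2\|s-\bar s\|^2 .
$$

Therefore $\|s-\bar s\|=O(\rho N^{-2})$, that is,

$$
s=\frac\rho N\big(D+O(N^{-1})\big).\tag{3.13}
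$$

For large $N$, (3.12) now applies to $s$ itself and gives $B_y(s)\succeq\frac12\mathrm{Id}$. Together with the case $\rho\le1$ and Lemma 2.1(iv), this proves (A4). Finally, (3.13) and (3.4) give (3.10) for $\rho\ge1$ and large $N$. □

**Remark 1.** The equality constraint has only one task. The term $K(\|y\|^2-w)$ makes the inequalities of (2.1) convex, but it vanishes on the feasible set of every subproblem. The subproblem thus sees the indefinite models $t_j$, although every Hessian supplied to it is positive semidefinite.

## 4. Failure of global convergence

In this section we choose $V$ so that no ray of search can approach the solution.

**Theorem 4.1.** *There is a regular problem of the form (2.1), with $p=2$ and $y^*=0$, that has the following property. Let $\|y^0\|\ge3$ and*

$$
x^{k+1}=x^k+\lambda_kd(x^k),\qquad k=0,1,\dots
$$

*(i) For arbitrary step sizes $\lambda_k\ge0$, we have $\|x^k-x^*\|\ge\|y^k\|\ge3$ for all $k$.*

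*(ii) If all $\lambda_k$ lie in $[0,1]$, then $\{x^k\}$, $\{d(x^k)\}$ and $\{u(x^k)\}$ are bounded. The bounds depend only on the problem and on an upper bound for $\|x^0\|$.*

**Proof.** Choose a smooth function $\vartheta$ on $(0,\infty)$ with

$$
\vartheta=\pi\ \text{ on }(0,2],\qquad \vartheta=\frac\pi4\ \text{ on }[3,6],\qquad \frac\pi4\le\vartheta\le\frac{3\pi}4\ \text{ on }[6,7],\qquad\vartheta=\frac{3\pi}4\ \text{ on }[7,\infty).
$$

Let $V(y)$ be $\hat y$ rotated through the angle $\vartheta(\rho)$. This field is admissible, and we apply Theorem 3.1 with $\delta=1/7$.

The angle between $s=s(y)$ and $V(y)$ is at most $2\arcsin(1/14)<\pi/12$. Hence the angle between $s$ and $y$

- lies in $[\pi/6,5\pi/6]$ for $\rho\ge3$,
- is at most $\pi/3$ for $3\le\rho\le6$,
- is at least $2\pi/3$ for $\rho\ge7$.

(i) Let $\lambda\ge0$. If $3\le\rho\le6$, then $y^Ts>0$, and so $\|y+\lambda s\|\ge\rho\ge3$. If $\rho\ge6$, the whole line $y+\mathbb Rs$ has distance at least $\rho\sin(\pi/6)\ge3$ from the origin. The assertion follows by induction.

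(ii) Let $\lambda\in[0,1]$. If $3\le\rho\le7$, then $\|y+\lambda s\|\le8$ by (3.10). If $\rho\ge7$, then

$$
\|y+\lambda s\|^2\le\rho^2-\lambda\rho\|s\|+\lambda^2\|s\|^2\le\rho^2 .
$$

Thus $\|y^k\|\le\max\{8,\|y^0\|\}$. By (2.2), $(z^{k+1},w^{k+1})$ is a convex combination of $(z^k,w^k)$ and a continuous function of $y^k$. This bounds $\{x^k\}$. The other two sequences are bounded because $d$ and $u$ are continuous. □

**Remark 2.** Part (i) makes no assumption on how the step sizes are found. It covers all merit functions, nonmonotone and exact searches, and even rules that know $x^*$. The radius $3$ can be replaced by any positive number: replacing each $g_j(x)$ by $g_j(x/\epsilon)$ scales the iterates by $\epsilon$ and preserves regularity.

We next apply the theorem to Algorithm A of [12], extended as in [12, Section 5.1]. Given a tolerance $\varepsilon>0$, that algorithm may use old derivatives for an inequality, but only if $g_j(x^k)<-\varepsilon$. It relaxes the subproblem only if the subproblem is inconsistent. Its step sizes lie in $(0,1]$.

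**Corollary 4.1.** *For every $\varepsilon>0$ there are a regular problem and a nonempty open set of starting points with the following property. Suppose that Algorithm A of [12] uses exact Hessians and solves its subproblems globally. Then either its line search fails at some iteration, or it generates an infinite sequence with no KKT accumulation point. In both cases the iterates, directions, multipliers and matrices are bounded, and (1.3) holds with $\gamma=\frac12$. The same is true for the nonmonotone search of [12, Section 5.2], and for any update of the penalty parameters.*

**Proof.** Take the problem of Theorem 4.1 and a bounded open set of starting points with $\|y^0\|>3$. By Theorem 4.1(ii), all runs with step sizes in $[0,1]$ stay in one compact set. Multiply the inequality constraints by a positive constant so small that $g_j\ge-\varepsilon$ on this set. This changes neither $d(x)$ nor $Q(x,u(x))$, and it preserves regularity.

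By induction, the algorithm never uses old derivatives and never relaxes the subproblem. Its direction is therefore $d(x^k)$. The assertions follow from (A1), (A3), (A4) and Theorem 4.1. □

## 5. Extension to local solutions and a sufficient condition

### 5.1. Local solutions of the subproblem

Subproblem (1.2) is nonconvex, so one might hope to avoid the failure by selecting another local solution. We now remove all other local solutions. The device is the low-rank factorization of Burer and Monteiro [2]; for the rank-deficiency argument, see also [8].

Replace the variable $y$ by $(y,Y)\in\mathbb R^2\times\mathbb R^{2\times2}$, with the Frobenius norm on $Y$. For the functions $\varphi_j$ used in Theorem 4.1, define

$$
\tilde\varphi_j(y,Y)=\varphi_j(y)+\tfrac12\operatorname{tr}\big(W^T\nabla^2\varphi_j(y)W\big),\qquad W=N^{-2}\sin(N^2Y),\tag{5.1}
$$

where the sine acts entrywise. A tilde will mark the objects of Section 2 formed from these functions.

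**Theorem 5.1.** *For large $N$, problem (2.1) with the functions (5.1) satisfies (A1)–(A3). At every point with $Y=0$, its subproblem has exactly one local solution, and $Q\succeq\frac12\mathrm{Id}$ for the corresponding multiplier. If $Y^0=0$ and $\|y^0\|\ge3$, then $Y^k=0$ for all $k$, and both conclusions of Theorem 4.1 hold.*

**Proof.** For fixed $N$, the derivatives of $\varphi_j$ of orders two to four are bounded, and so are $W$ and its derivatives. Hence $\tilde\varphi_j$ has a bounded Hessian, and (A1) and (A2) hold.

We next show that $\tilde F$ has only one critical point. By (3.2), the damping functions contribute to $\tilde F$ the amount

$$
N^{-5}\sum_h\big(1-\tfrac12N^4\|W^T\sigma_h\|^2\big)^2,\tag{5.2}
$$

which does not depend on $y$. For the steering functions, (3.7) and $W=O(N^{-2})$ give, uniformly in $Y$,

$$
\tilde\varphi_{il}-\varphi_{il}=O(N^{-3}),\qquad\nabla_y(\tilde\varphi_{il}-\varphi_{il})=O(N^{-2}).
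$$

So the first two estimates of (3.7) hold for $\tilde\varphi_{il}$ and $\nabla_y\tilde\varphi_{il}$. The computation leading to (3.11) then gives

$$
y^T\nabla_y\tilde F\ge\rho^4\big(2-O(N^{-1})\big)>0\qquad(\rho\ge1).
$$

For $0<\rho\le1$ the steering functions are constant, and $y^T\nabla_y\tilde F>0$ again. Thus every critical point has $y=0$.

At $y=0$, we differentiate (5.2) and use $W=O(N^{-2})$, $\|W\|\le\|Y\|$ and the fact that $Y\mapsto W$ is $1$-Lipschitz. This gives

$$
\langle Y,\nabla_Y\tilde F\rangle\ge\big(1-O(N^{-1})\big)\|Y\|^2.
$$

Hence the origin is the only critical point of the coercive function $\tilde F$.

Now consider a point with $Y=0$, and denote the step in $(y,Y)$ by $(s,Z)$. The quadratic models are

$$
\tilde t_j=t_j(y,s)+\tfrac12\operatorname{tr}\big(\nabla^2\varphi_j(y)ZZ^T\big).
$$

The matrix $\tilde B$ is block diagonal, with three equal blocks

$$
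B=\big(1+2\|y+s\|^2+2\|Z\|^2\big)\mathrm{Id}+\sum_j(\tilde t_j)_+\nabla^2\varphi_j(y).
$$

For $y=s=0$ and $Z=0$ we have $B=B_0(0)$. Also $\tilde\varphi_j(0,0)=\varphi_j(0)\ne0$. So (A3) follows from Lemma 2.1(iii).

The function $\tilde M$ depends on $Z$ only through $ZZ^T$, and its gradient with respect to $ZZ^T$ is $\frac12B$. Let $(s,Z)$ be a local minimizer. Then $BZ=0$, and there are two cases.

- If $Z$ is nonsingular, then $B=0$.
- Otherwise, take a unit vector $\zeta$ with $Z\zeta=0$. For any $\xi$, replacing $Z$ by $Z+\tau\xi\zeta^T$ adds $\tau^2\xi\xi^T$ to $ZZ^T$. It therefore changes $\tilde M$ by $\frac12\tau^2\xi^TB\xi+o(\tau^2)$, so $\xi^TB\xi\ge0$.

In both cases $B\succeq0$. By (2.3), every local minimizer is thus global.

On the other hand, $(s(y),0)$ is a critical point of $\tilde M$ at which $B=B_y(s(y))\succeq\frac12\mathrm{Id}$. By (2.3) it is the only global minimizer, and hence the only local minimizer. By Lemma 2.1(i), the iteration keeps $Y=0$, and its other blocks coincide with those of Theorem 4.1. □

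### 5.2. A condition that does give convergence

Condition (1.3) tests the direction $d^k$ only against the multiplier of the same iteration. The following proposition shows that it is enough to test it against the other multipliers too. It is a variant of the classical exact penalty argument of Han [6], and we include it to mark the limit of the counterexample.

**Proposition 5.1.** *Let $(d^k,u^k)$ be KKT pairs of (1.2) at $x^k$, and let $x^{k+1}=x^k+\lambda d^k$. Suppose that $\{x^k\}$ lies in a compact convex set $\Omega$, that $\{u^k\}$ is bounded, and that $\|Q(x,u^l)\|\le\Gamma$ for all $x\in\Omega$ and all $l$. Suppose also that (1.3) holds and that*

$$
(d^k)^TQ(x^k,u^l)d^k\ge0\qquad\text{for all }k,l.\tag{5.3}
$$

*If $0<\lambda\le\min\{1,\gamma/(2\Gamma)\}$, then $d^k\to0$, and every accumulation point of $\{x^k\}$ is a KKT point of (1.1).*

**Proof.** Put

$$
\Pi(x)=\sup_lL(x,u^l),\qquad f_k^+=f(x^k)+\nabla f(x^k)^Td^k+\tfrac12(d^k)^T\nabla^2f(x^k)d^k .
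$$

Feasibility of $d^k$ and the signs of the multipliers give

$$
L(x^k,u^l)+\nabla_xL(x^k,u^l)^Td^k+\tfrac12(d^k)^TQ(x^k,u^l)d^k\le f_k^+ .\tag{5.4}
$$

For $l=k$, equality holds and $\nabla_xL(x^k,u^k)=-Q(x^k,u^k)d^k$. Hence (1.3) yields $f_k^+\le\Pi(x^k)-\frac12\gamma\|d^k\|^2$.

Taylor's theorem, (5.3) and (5.4) now show that, for every $l$,

$$
L(x^{k+1},u^l)\le(1-\lambda)\Pi(x^k)+\lambda f_k^++\tfrac12\Gamma\lambda^2\|d^k\|^2\le\Pi(x^k)-\tfrac14\lambda\gamma\|d^k\|^2 .
$$

Take the supremum over $l$. Since $\Pi$ is bounded below on $\Omega$, we obtain $d^k\to0$. Passing to the limit in the KKT conditions of (1.2) along convergent subsequences completes the proof. □

**Remark 3.** Conditions (1.3) and (5.3) hold automatically if $f$ is strongly convex, the inequalities are convex and the equalities are affine. In Theorem 4.1 the only departure from this class is one quadratic equality, whose Hessian has rank two.

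## 6. Concluding remarks

We have shown that the choice of step sizes alone cannot make the exact-Hessian SQCQP method globally convergent once a quadratic equality is present. This remains true when all problem functions are convex and all subproblems are regular in the sense of (A4). A method that is globally convergent on all regular problems must sometimes leave the ray defined by (1.2), for example by regularizing the subproblem, by bending the search path, or by switching to an SQP direction. The results of [12] for inequality constraints are not affected.

Our construction uses many inequalities, and we have not estimated their number. We do not know whether the same failure can occur under (A2)–(A4) with one equality and no inequalities, or with a quadratic equality whose Hessian has rank one.
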